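# On the Number of Semidefinite Relaxations Needed for Lossless Power Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

A family of rank-constrained feasibility problems with fixed measurement matrices can often be solved by a finite list of semidefinite programs that differ only in their objectives. The known general bounds on the length of this list are exponential, and it was left open whether the structure of a power network permits a short list. We answer this question for lossless networks with prescribed voltage magnitudes, and for operating points whose line angles are at most $\delta<\pi/2$ and do not wind around any cycle. With $n$ buses and $r$ independent cycles, $n^{O(r)}$ objectives always suffice. For every $\delta>0$, the optimal number is $e^{\Theta(r)}$ on all leafless planar networks of bounded degree and equal susceptances whose junctions are joined by paths of bounded but sufficiently large length. These include networks of treewidth two with $r=\Theta(n)$. The lower bound allows arbitrary dense objectives. It follows from a general theorem: on a system of many independent components that satisfy a rigidity condition, each objective certifies only an exponentially small fraction of the states.

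## Introduction

The *Semidefinite Affine Rank Feasibility (SARF)* problem asks for a positive semidefinite matrix with a prescribed rank and prescribed linear measurements:

$$
\text{find } \mathbf X\succeq 0\quad\text{such that}\quad \langle \mathbf M_s,\mathbf X\rangle=y_s\ \ (s=1,\dots,m),\qquad \operatorname{rank}\mathbf X=k. \tag{1}
$$

The power flow equations are an instance with $k=1$. The matrices $\mathbf M_s$ describe the network and rarely change, whereas $\mathbf y$ changes constantly. It is therefore attractive to prepare, once per network, a list of convex programs such that one of them solves whichever instance arrives.

Ashraphijuo, Madani, and Lavaei (2015; 2016) showed that a semidefinite program (SDP) with a suitable linear objective is exact near any nonsingular solution, and deduced that finite lists exist. Molybog and Lavaei (2019) bounded the length of the list for generic measurements. Their bounds are exponential. They proposed power systems as the setting in which structure might give a better bound, and asked how such structure can be exploited.

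Several results make a short list plausible. Convex relaxations are exact on trees under mild conditions (Zhang and Tse, 2013; Low, 2014), and on meshed networks equipped with phase shifters (Farivar and Low, 2013). One objective suffices near a nominal operating point, and a few objectives work well on test systems (Madani, Lavaei, and Baldick, 2019). One objective also suffices, under angle conditions, when flows on a spanning tree are measured (Zhang, Madani, and Lavaei, 2018). Networks of small treewidth admit relaxations with solutions of small rank (Madani et al., 2017). On the negative side, inexactness has been studied for given objectives (Louca, Seiler, and Bitar, 2014). We know of no published lower bound on the length of an optimally designed list for states that are determined by their measurements.

We show that the list must be exponentially long even for lossless networks of treewidth two and arbitrarily small line angles. We also give an upper bound for every lossless network whose exponent is the number of independent cycles, up to a logarithm. On a broad family of planar networks, our upper and lower bounds have exponents of the same order.

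The main difficulty is that objectives may be dense. A dense objective can use the state of one part of the network to steer the relaxation in another. The states it recovers may form an error-correcting code, so one cannot vary a single part and hold the others fixed. We overcome this with a determinant inequality that localizes the dual certificate. Two auxiliary steps adapt known ideas: outlier removal by a volume potential (Dunagan and Vempala, 2004), and decorrelation by revealing a small amount of information (Raghavendra and Tan, 2012; Eldan, 2020). The local obstruction uses solutions with winding loop flows, whose existence is classical (see Jafarpour et al., 2022).

## Notation

The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Euclidean or Frobenius inner product and norm. The imaginary unit is $\mathrm i$, and $\mathbb C$ is identified with $\mathbb R^2$. A real quadratic form on a complex space is Hermitian exactly when it is invariant under multiplication by $\mathrm i$. The cone of symmetric positive semidefinite operators is $\mathcal P$. Relative entropy is written $\mathrm{KL}$. Within a proof, $A$ and $c$ denote positive constants that may change from line to line.

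## Problem Formulation

Let $G$ be a connected simple graph with $n$ buses, line set $E$, and susceptances $b_e>0$. It has $r=|E|-n+1$ independent cycles. The complex voltages $v_i$ satisfy

$$
|v_i|^2=1,\qquad p_i=\sum_{j\sim i}b_{ij}\operatorname{Im}(v_i\bar v_j).
$$

One bus is the slack bus. Its voltage is real and its injection is omitted. The remaining real and imaginary parts form a vector $\mathbf v\in\mathbb R^{2n-1}$, and the equations take the form (1) with $\mathbf X=\mathbf v\mathbf v^T$ and $m=2n-1$. The relaxation with objective $\mathbf N$ is

$$
\text{minimize }\langle\mathbf N,\mathbf X\rangle\quad\text{subject to}\quad\langle\mathbf M_s,\mathbf X\rangle=y_s\ \ (s=1,\dots,m),\qquad \mathbf X\succeq0. \tag{2}
$$

Here $\mathbf N$ is any real symmetric matrix, so projections and sparse objectives are special cases. We say that $\mathbf N$ **recovers** $\mathbf v$ if $\mathbf v\mathbf v^T$ is the unique optimum of (2) for the measurements of $\mathbf v$.

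Fix $0<\delta<\pi/2$. A **principal state** is a vector $v_i=e^{\mathrm i\theta_i}$ with real phases, zero at the slack bus, that satisfy $|\theta_i-\theta_j|\le\delta$ on every line. Let $\mathcal N(G,\delta)$ be the least number of objectives such that every principal state is recovered by one of them.

The injections are the gradient of $-\sum b_{ij}\cos(\theta_i-\theta_j)$. This function has a positive definite Hessian on the polytope of principal phases. Hence principal states have pairwise distinct measurements, and the measurement Jacobian is invertible at each of them. A lower bound on $\mathcal N(G,\delta)$ therefore cannot come from counting solutions of a single instance, or from singular states.

## Main Results

A **junction** is a bus whose degree is not two. A **corridor** is a path between junctions, possibly equal, whose interior buses all have degree two.

**Theorem 1.** *Let $0<\delta<\pi/2$.*

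*(a) Every lossless network, with any positive susceptances, satisfies*
$$\mathcal N(G,\delta)\le(2+4n^2r^2\tan\delta)^r.$$
*If $G$ is planar with unit susceptances, then also $\mathcal N(G,\delta)\le e^{Cn}$ with $C=C(\delta)$.*

*(b) For every $g$ there is $\ell_0=\ell_0(\delta,g)$, and for every $L\ge\ell_0$ there is $c=c(\delta,g,L)>0$, with the following property. Suppose that $G$ has unit susceptances and that each corridor has between $\ell_0$ and $L$ lines. Suppose that $G$ contains $B$ vertex-disjoint cycles, each through at least one and at most $g$ junctions. Then there is a distribution on principal states under which every objective succeeds with probability at most $e^{-c(B-1)}$. In particular,*
$$\mathcal N(G,\delta)\ge e^{c(B-1)}.$$

**Corollary 1.** *Fix $\delta$, $\Delta$ and $L\ge\ell_0(\delta,12)$. Let $G$ be planar, with unit susceptances, degrees in $[2,\Delta]$, corridor lengths in $[\ell_0(\delta,12),L]$, and $r\ge48\Delta$. Then*
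$$\log\mathcal N(G,\delta)=\Theta(r)=\Theta(n).$$

*Proof.* Replace each corridor by one edge. The resulting multigraph has minimum degree at least three, so it has at most $3(r-1)$ edges. Thus $n\le3Lr$, while planarity gives $r\le2n$. At least half of the $r+1$ faces have length at most $12$, and each face boundary contains a cycle. A junction lies on at most $\Delta$ faces, so greedy selection gives at least $r/(24\Delta)$ disjoint cycles of length at most $12$. Apply Theorem 1. $\square$

Subdivided ladders satisfy these assumptions and have treewidth two. Part (b) also implies that sampling objectives at random, from any distribution that does not depend on $\mathbf y$, takes exponentially many trials. The obstruction belongs to the method, since principal states can be computed by minimizing a convex function of the phases.

The lower bound rests on a statement that is not specific to power networks. Let $V$ be a subspace of $\mathbb R^d$. For an affine map $F:\mathbb R^d\to V$, let $F'$ be its linear part restricted to $V$. We say that $F$ **supports** $x$ if $F(x)=0$ and $F'\in\mathcal P$. These are the optimality conditions, along $V$, for a Lagrangian with gradient $F$.

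**Definition 1.** *A **component** $(\mu,V,\mathcal L)$ consists of:*

- *a compactly supported probability measure $\mu$ on $\mathbb R^d$ for which there are $A,\beta>0$ with $\mu(|\langle w,x\rangle-t|\le s)\le As^\beta$ for all unit vectors $w$, all $t$, and all $s>0$;*
- *a subspace $V\subseteq\mathbb R^d$;*
- *a linear space $\mathcal L$ of affine maps $\mathbb R^d\to V$ that contains no nonzero constant map.*

*The component is **rigid** if the following holds for every affine $F$ and every choice of $\Lambda_x\in\mathcal L$: if $F+\Lambda_x$ supports $x$ for all $x\in\operatorname{supp}\mu$, then $F+\Lambda_x=0$ for all such $x$.*

Taking $F=0$ shows that, in a rigid component,

$$
\text{a member of }\mathcal L\text{ that supports a point of }\operatorname{supp}\mu\text{ is zero.} \tag{3}
$$

For a function of $x=(x_1,\dots,x_B)\in(\mathbb R^d)^B$, let $\nabla_a$ be the gradient in $x_a$, projected onto $V$.

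**Theorem 2.** *For every rigid component there is $c>0$ such that the following holds for all $B$. Let $\mathcal Q$ be a linear space of quadratic polynomials such that, for all $\psi\in\mathcal Q$ and all $a$, the map $\nabla_a\psi$ depends only on $x_a$ and belongs to $\mathcal L$. Let $\Phi$ be any quadratic polynomial. Let $S$ consist of those $x\in(\operatorname{supp}\mu)^B$ for which some $\Phi+\psi$, with $\psi\in\mathcal Q$, is convex, is stationary at $x$, and has a nonzero Hessian on each of the $B$ copies of $V$. Then*
$$\mu^{\otimes B}(S)\le e^{-cB}.$$

In applications, $\mathcal Q$ is the span of the measurements and $\Phi$ is the objective. There is no restriction on the sparsity, rank, or coefficients of $\Phi$.

## Proofs

### The product theorem

The hypotheses of Theorem 2 are preserved by affine changes of coordinates, with gradients transformed accordingly. We may thus assume that $\mu$ has mean zero and covariance $I$. Constants in this part depend only on the component.

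For a probability measure $\nu$ on $(\operatorname{supp}\mu)^B$ with covariance $C$, put

$$
K(\nu)=\mathrm{KL}(\nu\,\|\,\mu^{\otimes B}),\qquad D(\nu)=\mathbb E_\nu\|x\|^2-dB-\log\det C.
$$

Then $D(\nu)=\|\mathbb E_\nu x\|^2+\sum_\lambda(\lambda-1-\log\lambda)\ge0$, where $\lambda$ runs over the eigenvalues of $C$.

**Lemma 1.** *There is $A_0$ such that $D(\nu)\le A_0K(\nu)$ for all $B$ and $\nu$.*

*Proof.* First let $B=1$. Pinsker's inequality bounds $\|\mathbb E_\nu x\|$ and $\|C-I\|$ by $A\sqrt K$. This proves the claim when $K$ is below a small constant.

Otherwise, let $s^2$ be the least eigenvalue of $C$. Some slab of half-width $2s$ has $\nu$-measure at least $3/4$ and $\mu$-measure at most $A(2s)^\beta$. Therefore
$$K\ge\tfrac34\log\frac1{A(2s)^\beta}-\log2.$$
It follows that $D\le A(K+1)\le A_0K$.

For general $B$, factor $\det C$ into successive block Schur complements. The $a$-th of these is the error covariance of the best affine prediction of $x_a$ from $x_{<a}$. It therefore dominates $\mathbb E\operatorname{Cov}(x_a\mid x_{<a})$. Concavity of $\log\det$ gives
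$$D(\nu)\le\sum_a\mathbb E\,D\big(\operatorname{law}(x_a\mid x_{<a})\big).$$
Apply the case $B=1$ and the chain rule for relative entropy. $\square$

The next lemma finds a measure on $S$ under which no affine function owes its size to rare events.

**Lemma 2.** *If $\mu^{\otimes B}(S)\ge e^{-\varepsilon B}$, there is a probability measure $\nu$ on $S$ with $K(\nu)\le2\varepsilon B$ such that every real affine function $\varphi$ satisfies*

$$
\nu(|\varphi|\le s)\ge\tfrac12\quad\Longrightarrow\quad\mathbb E_\nu\varphi^2\le As^2. \tag{4}
$$

*Proof.* Put $\gamma=1/(2A_0)$ and $J=K-\gamma D$, so that $K/2\le J\le K$. The measure $\mu^{\otimes B}(\cdot\mid S)$ has $J\le\varepsilon B$. Among measures on $S$ with finite $K$, choose $\nu$ with $J(\nu)\le\min\{\varepsilon B,\ \inf J+1\}$.

Let $p=\nu(|\varphi|\le s)$. The case $p=1$ is trivial, so assume $1/2\le p<1$. Let $\nu_1$ and $\nu_2$ be the conditional measures on this event and its complement. Denote their covariances by $C_1,C_2$. The average of $K(\nu_1),K(\nu_2)$ with weights $p,1-p$ is at most $K(\nu)+\log2$. Since $\mathbb E\|x\|^2$ is linear in the measure, the choice of $\nu$ gives

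$$
\log\det C-p\log\det C_1-(1-p)\log\det C_2\le(1+\log2)/\gamma .
$$

Use $\varphi$ as a first coordinate, and denote its variances under the three measures by $\sigma^2,\sigma_1^2,\sigma_2^2$. We have $C\succeq pC_1+(1-p)C_2$, and the log-determinant of a Schur complement is monotone and concave. The left side is therefore at least

$$
p\log\frac{\sigma^2}{\sigma_1^2}+(1-p)\log\frac{\sigma^2}{\sigma_2^2}\ \ge\ p\log\frac{\sigma^2}{\sigma_1^2}+(1-p)\log(1-p).
$$

Hence $\sigma^2\le A\sigma_1^2\le As^2$. Chebyshev's inequality gives $|\mathbb E_\nu\varphi|\le s+\sqrt2\sigma$, and (4) follows. $\square$

We now pass from global convexity to a condition on individual components. Each component is measured on its own scale, which is what permits arbitrary coefficients.

**Lemma 3.** *Let $U$ be a convex quadratic polynomial. Define an operator $R_a$ on $V$ by $R_aw=\mathbb E_\nu[\langle x_a,w\rangle\nabla_aU(x)]$. Then, with $0/0=0$,*

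$$
\sum_{a=1}^B\frac{\operatorname{dist}(R_a,\mathcal P)^2}{\mathbb E_\nu\|\nabla_aU\|^2}\le D(\nu).
$$

*Proof.* Let $P_a$ be the point of $\mathcal P$ nearest to $R_a$, and put
$$\Gamma_a=(P_a-R_a)^T/\,\mathbb E_\nu\|\nabla_aU\|^2.$$
Projection onto a convex cone gives $\Gamma_a+\Gamma_a^T\succeq0$ and $\langle P_a-R_a,R_a\rangle=-\|P_a-R_a\|^2$. Extend each $\Gamma_a$ by zero on $V^\perp$, and let $\Gamma$ be their direct sum.

Let $Z\succeq0$ be the Hessian of $U$. All eigenvalues of $I+Z^{1/2}\Gamma Z^{1/2}$ have real part at least one. Thus $|\det(I+\Gamma Z)|\ge1$. For $\tilde x=x+\Gamma\nabla U(x)$, this yields

$$
\log\det C\le\log\det\operatorname{Cov}(\tilde x)\le\mathbb E_\nu\|\tilde x\|^2-dB.
$$

Consequently

$$
-D(\nu)\le\mathbb E_\nu\|\tilde x\|^2-\mathbb E_\nu\|x\|^2\le\sum_a\Big(2\operatorname{tr}(\Gamma_aR_a)+\|\Gamma_a\|^2\,\mathbb E_\nu\|\nabla_aU\|^2\Big).
$$

The right side is the negative of the sum in the statement. $\square$

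The last ingredient represents the influence of all other components as an almost independent shift.

**Lemma 4.** *Suppose that $K(\nu)\le2\varepsilon B$ with $0<\varepsilon<1$. Let $h_1,\dots,h_B$ be affine maps into $V$ with $\mathbb E_\nu\|h_a\|^2=1$. Then, for $x\sim\nu$ on an enlarged probability space,*
$$h_a(x)=H_ax_a+\xi_a+\rho_a,$$
*where $H_a$ is a deterministic linear map, $\|H_a\|^2\le2$, and $\mathbb E\|\rho_a\|^2\le A\sqrt\varepsilon$. Moreover,*

$$
\frac1B\sum_a\mathrm{KL}\big(\operatorname{law}(x_a,\xi_a)\,\|\,\mu\otimes\operatorname{law}(\xi_a)\big)\le A\sqrt\varepsilon\log(2/\varepsilon).
$$

*Proof.* Put $\eta=\sqrt\varepsilon$. Let $P$ project onto the eigenspaces of $C$ whose eigenvalues lie outside $[1/2,2]$. By Lemma 1, these eigenvalues satisfy
$$\sum(1+\log\max\{\lambda,1\})\le A\varepsilon B.$$
Let $Y=Px+\zeta$, where $\zeta$ is an independent centered Gaussian on the range of $P$, with variance $\eta\min\{\lambda,1\}$ along the eigenvector for $\lambda$. The Gaussian channel bound gives

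$$
I(x;Y)\le\tfrac12\sum\log(1+\max\{\lambda,1\}/\eta)\le A\varepsilon B\log(2/\eta).
$$

Independently, let $T$ contain each component with probability $\eta$. Write $\mathcal G=(T,Y,x_{T^c})$. The chain rule, and superadditivity of relative entropy with respect to a product measure, give

$$
\mathbb E\sum_{a\in T}\mathrm{KL}\big(\operatorname{law}(x_a\mid\mathcal G)\,\|\,\mu\big)\le K(\nu)+I(x;Y). \tag{5}
$$

Fix $a$ and condition on $a\in T$, which does not change the law of $x$. Write $h_a=\text{const}+Wx+W_0x$ with $WP=0$ and $W_0P=W_0$. Then $\|W\|^2\le2$. Replacing $W_0x$ by $W_0Y$ causes a mean squared error of at most $\eta$.

Let $H_a$ be the block of columns of $W$ belonging to $a$. Let $W_1$ retain only the columns belonging to $T\setminus\{a\}$, so that $\mathbb E\|W_1\|^2\le2\eta$. Replacing $W_1x$ by $W_1Y+W_1(I-P)\mathbb E_\nu x$ causes a mean squared error of at most $(2+\eta)2\eta$. The other columns of $W$ act on $x_{T^c}$.

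This gives the decomposition, with $\xi_a$ a function of $\mathcal G$. Dividing (5) by $\eta B$ gives the entropy bound. $\square$

*Proof of Theorem 2.* Suppose the theorem fails. Then there is a sequence of instances with $\mu^{\otimes B}(S)\ge e^{-\varepsilon B}$ and $\varepsilon\to0$. Take $\nu$ from Lemma 2. Its covariance is nonsingular by Lemma 1.

For each $a$, choose $\Lambda\in\mathcal L$ to minimize $\mathbb E_\nu\|\nabla_a\Phi(x)+\Lambda(x_a)\|^2$. Call the minimum $\tau_a^2$. If $\tau_a=0$, then $\nabla_a\Phi\in\mathcal L$. By (3), every convex Lagrangian that is stationary at a point of $S$ would then have zero Hessian on the $a$-th copy of $V$. This contradicts the definition of $S$. We may therefore put $h_a=(\nabla_a\Phi+\Lambda)/\tau_a$, and we have

$$
\mathbb E_\nu\|h_a\|^2=1\le\mathbb E_\nu\|h_a(x)-F(x_a)\|^2\qquad\text{for all }F\in\mathcal L. \tag{6}
$$

For $z\in S$, let $U_z$ be a Lagrangian as in the statement, chosen semialgebraically in $z$. Then
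$$\nabla_aU_z(x)/\tau_a=h_a(x)+\Lambda_{a,z}(x_a),\qquad \Lambda_{a,z}\in\mathcal L.$$
Apply Lemma 3 to $U_z$ and average over $z\sim\nu$. Apply Lemma 4 to the maps $h_a$. Since $D(\nu)=o(B)$, we can choose an index $a$ for which both the averaged summand of Lemma 3 and the summand of Lemma 4 tend to zero.

The variables $\xi_a$ are bounded in $L^2$. Along a subsequence, $H_a\to H$, and $(x_a,\xi_a)$ converges in law to an independent pair $(u,\xi)$ with $u\sim\mu$. Since $x_a$ is bounded, it follows that $\mathbb E_\nu[h_ax_a^T]\to H$. The operator of Lemma 3 for $U_z$ thus satisfies
$$R_a/\tau_a=H'+\Lambda_{a,z}'+o(1+\|\Lambda_{a,z}\|).$$
The corresponding denominator is at most $A\tau_a^2(1+\|\Lambda_{a,z}\|)^2$.

Stationarity says that $h_a(z)+\Lambda_{a,z}(z_a)=0$. Take $z\sim\nu$, coupled with $\xi_a$ as in Lemma 4. We obtain

$$
\frac{\|Hz_a+\xi_a+\Lambda_{a,z}(z_a)\|+\operatorname{dist}(H'+\Lambda_{a,z}',\mathcal P)}{1+\|\Lambda_{a,z}\|}\longrightarrow0\quad\text{in probability.} \tag{7}
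$$

Consider the continuous function

$$
\omega(u,\xi)=\min_{\substack{t\ge0,\ \Lambda\in\mathcal L\\ t+\|\Lambda\|=1}}\Big(\|t(Hu+\xi)+\Lambda(u)\|+\operatorname{dist}(tH'+\Lambda',\mathcal P)\Big).
$$

By (7), it vanishes almost surely at the limiting pair. By independence and continuity, for almost every $\xi$ it vanishes at every $u\in\operatorname{supp}\mu$. Statement (3) excludes $t=0$. Hence the map $F_\xi(u)=Hu+\xi$ satisfies the premise of rigidity, and $F_\xi\in\mathcal L$.

Since $\mathcal L$ contains no nonzero constant map, $\xi$ is almost surely constant. Thus $h_a(x)-F_\xi(x_a)\to0$ in probability. By (4), applied to each coordinate, the convergence also holds in $L^2(\nu)$. This contradicts (6). $\square$

### Long cycles are rigid

It suffices to prove Theorem 1(b) for $\delta\le0.4$, so that $\tan\delta<1/2$.

Consider an oriented cycle made of $g$ corridors with $\ell_1,\dots,\ell_g$ lines. Fix its junction voltages at $1$. A **configuration** is a vector $z$ of unit complex voltages at the interior buses. It is **admissible** if the angle increments along each corridor lie in $[-\delta,\delta]$ and sum to zero.

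Adding a flow $u$ to a corridor changes each increment $\theta$ into
$$\theta(u)=\arcsin(\sin\theta+u).$$
Since $\theta'(u)\ge1$, on a sufficiently long corridor $q$ there are flows $u_q^+>0>u_q^-$, with $|u_q^\pm|\le2\pi/\ell_q$, for which the increments sum to $\pm2\pi$. These changes preserve the junction voltages.

Fix a sign. Select one corridor $q$ with probability proportional to $1/|u_q^\pm|$, and add the flow $u_q^\pm$ to it. We call the resulting random configuration a **twist** of $z$. Its expected flow differs from that of $z$ by the same amount on every line of the cycle. Hence its expected injections are those of $z$.

Call a function $\Psi$ **consistent** if $\Psi(z)\le\mathbb E\Psi(z')$ whenever $z$ is admissible and $z'$ is a random configuration whose expected injections are those of $z$.

**Lemma 5.** *There is $\ell_0(\delta,g)$ such that the following holds when all $\ell_q\ge\ell_0$. If $Q\succeq0$ is Hermitian and $\Psi(z)=(z-\mathbf 1)^*Q(z-\mathbf 1)$ is consistent, then $Q=0$.*

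*Proof.* Suppose there are counterexamples with $\min_q\ell_q\to\infty$. Normalize them by $\operatorname{tr}Q+\mathbf 1^*Q\mathbf 1=1$.

*Random configurations.* Let $\pi_1,\dots,\pi_g$ be laws on $[-\delta,\delta]$ with densities and zero means. For corridor $q$, list the conditional means of $\pi_q$ on $\ell_q$ intervals of equal mass. This list sums to zero, and its empirical law tends to $\pi_q$. Arrange the lists in independent uniformly random orders to obtain an admissible $z$. The estimates below hold for any zero-sum lists in $[-\delta,\delta]$ with these limiting laws. Their constants may depend on the laws.

For a corridor of length $\ell$ and $j\le\ell/2$, put
$$m_j(u)=\mathbb E\prod_{i\le j}e^{\mathrm i\theta_i(u)}.$$
Pair position $i$ with position $i+j$ and average over swaps within the pairs. This gives

$$
m_j(u)=\mathbb E\prod_{i\le j}\tfrac12\big(e^{\mathrm i\theta_i(u)}+e^{\mathrm i\theta_{i+j}(u)}\big).
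$$

The list contains two groups of at least $c\ell$ angles that are separated by a gap $c$. Each of the first $\lfloor cj/2\rfloor$ pairs contains an angle from both groups with conditional probability at least $c^2/4$. Its factor then has modulus at most $\cos(c/2)+A|u|$. Every factor has modulus at most $1+A|u|$. Hence there is $\rho<1$ such that, on a fixed complex neighborhood of zero,

$$
|m_j(u)|\le A\rho^j. \tag{8}
$$

For fixed $j$ on corridor $q$, we have $m_j(u)\to w_q(u)^j$, where $w_q(u)=\int e^{\mathrm i\theta(u)}d\pi_q$.

*A limiting objective.* Add flows $u_q\in\{0,u_q^+,u_q^-\}$. The product of all the factors $e^{\mathrm i\theta_i(u_q)}$ on a corridor is then one. A product over $j>\ell/2$ positions therefore has expectation $\overline{m_{\ell-j}(u_q)}$. Thus $\mathbb E\Psi$ is a linear combination of a constant, the $m_j$, their conjugates, and products of two such terms from different corridors.

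The coefficients depend only on $Q$ and are uniformly bounded. Indeed, $|Q_{ij}|\le1$ and $|(Q\mathbf 1)_j|\le1$, and the sum of $|Q_{ij}|$ at a fixed lag is at most $\operatorname{tr}Q$. Pass to a subsequence on which every coefficient converges.

Let $P_\ell(u_1,\dots,u_g)$ be this expression for $\mathbb E\Psi$. By (8), it extends from real arguments to a uniformly bounded holomorphic function on a fixed polydisc. For real arguments it converges, with its derivatives, to
$$P\big(w_1(u_1),\dots,w_g(u_g)\big).$$
Here $P$ is a smooth real function on the open unit polydisc, and it does not depend on the laws $\pi_q$.

*The limit is positive.* Swapping increments $j$ and $j+1$ changes only $z_j$. Perform these swaps independently for all odd $j$. The resulting conditional variance gives
$$\mathbb E\Psi\ge\sum_{j\text{ odd}}Q_{jj}\,\mathbb E|e^{\mathrm i\theta_j}-e^{\mathrm i\theta_{j+1}}|^2/4.$$
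The same holds for even $j$, so $\mathbb E\Psi\ge c\operatorname{tr}Q$.

By (8), the matrix $\mathbb E zz^*$ has bounded absolute row sums. Therefore
$$\mathbf 1^*Q\mathbf 1\le2\mathbb E\Psi+2\mathbb Ez^*Qz\le2\mathbb E\Psi+A\operatorname{tr}Q.$$
The normalization now shows that $P(w_1(0),\dots,w_g(0))>0$.

*The effect of twisting.* Apply consistency to both twists and average over the random orders. The second derivatives of $P_\ell$ are bounded and $u_q^\pm\to0$. Dividing by the magnitude of the expected added flow gives $\pm\sum_q\partial_qP_\ell(0)\ge-o(1)$. Since $w_q'(0)=\mathrm i-\int\tan\theta\,d\pi_q$, we obtain

$$
\sum_q\Big(\frac{\partial P}{\partial\operatorname{Im}w_q}-\frac{\partial P}{\partial\operatorname{Re}w_q}\int\tan\theta\,d\pi_q\Big)=0 \tag{9}
$$

at the point $(w_q(0))_q$.

For $s\in[1/2,1]$, let $\pi^s$ be the law under which $\sin\theta$ is uniform on $[-s\sin\delta,s\sin\delta]$. The number $w^s=\int e^{\mathrm i\theta}d\pi^s$ is real. Start with all $\pi_q=\pi^s$.

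The functions $1,\theta,\cos\theta,\sin\theta,\tan\theta$ are linearly independent on every interval. We can therefore perturb one of the densities so that the integral of $\tan\theta$ changes and the other four integrals do not. By (9), $\partial P/\partial\operatorname{Re}w_q=0$ at $(w^s,\dots,w^s)$ for every $q$. Thus $P(w^s,\dots,w^s)$ equals a constant $P_0>0$.

Finally, take the symmetric lists for $\pi^1$ and halve all their flows. The new lists still sum to zero, and their limiting law is $\pi^{1/2}$. A halved configuration has the same injections as the equal mixture of the original configuration and $\mathbf 1$. Since $\Psi(\mathbf 1)=0$, consistency gives $P_0\le P_0/2$, a contradiction. $\square$

To handle objectives that are not Hermitian, we let the whole cycle rotate. Put $f=\lceil\pi/(2\delta)\rceil$, and take angles
$$\alpha_0=0,\ \alpha_1,\dots,\alpha_f=\alpha,\qquad|\alpha_j-\alpha_{j-1}|\le\delta.$$
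All junctions of the cycle receive the voltage $e^{\mathrm i\alpha}$. The interior buses receive $e^{\mathrm i\alpha}z$, with $z$ admissible. The intermediate angles will connect the cycle to the rest of the network.

The state is $x=(o,e^{\mathrm i\alpha}z)$, where $o=(e^{\mathrm i\alpha_1},\dots,e^{\mathrm i\alpha_f})$. Its phases range over a polytope with nonempty interior. Let $\mu$ be the image of the uniform measure on this polytope, and let $V$ be the space of interior voltages. Let $\mathcal L$ be spanned by the gradients along $V$ of $|v_j|^2$ and $p_j$, for the buses $j$ of the cycle.

**Lemma 6.** *If all corridors have at least $\max\{\ell_0,3\}$ lines, then $(\mu,V,\mathcal L)$ is a rigid component.*

*Proof.* A unit linear functional has a coefficient of norm at least $d^{-1/2}$ on some voltage. Integrating first over the phase of that voltage gives the slab bound with $\beta=1/2$. The members of $\mathcal L$ are linear maps, so none is a nonzero constant.

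Suppose that $F+\Lambda_x$ supports every $x\in\operatorname{supp}\mu$. Then $F'$ is symmetric. For fixed $o$, the map $F$ is thus the gradient of a quadratic polynomial in the interior voltages. Viewed as a function of $z$, this polynomial is consistent: adding a suitable combination of measurements makes any given admissible configuration a global minimizer.

Let $x^o=(o,e^{\mathrm i\alpha}\mathbf 1)$, and let $Q_o$ be the positive semidefinite form of $(F+\Lambda_{x^o})'$. Adding measurements and constants preserves consistency. Hence $z\mapsto Q_o(e^{\mathrm i\alpha}(z-\mathbf 1))$ is consistent.

Each $Q_o$ differs from the form of $F'$ by a Hermitian form. Choose $o_0$ with $\alpha=0$ and $o_1$ with $\alpha=\pi/2$. The form $Q_{o_0}(\zeta)+Q_{o_1}(\mathrm i\zeta)$ is then Hermitian, and Lemma 5 shows that it vanishes. So $Q_{o_0}=0$, and $F'$ is Hermitian. A second application of Lemma 5 gives $Q_o=0$ for every $o$.

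It follows that $\tilde F=F+\Lambda_{x^{o_0}}$ depends only on $o$. Also, $\tilde F(o)=-\tilde\Lambda(x^o)$, where $\tilde\Lambda=\Lambda_{x^o}-\Lambda_{x^{o_0}}$ satisfies $\tilde\Lambda'=0$. Such a member of $\mathcal L$ involves only the flows on lines incident to junctions. Every complex coordinate $\tilde F_j(o)$ is therefore a real multiple of $\mathrm ie^{\mathrm i\alpha}$.

Write $\tilde F_j(o)=Me^{\mathrm i\alpha}+\chi(\alpha_1,\dots,\alpha_{f-1})$, with $M$ a real $2\times2$ matrix. Compare frequencies in $\alpha$ in the identity $\langle e^{\mathrm i\alpha},\tilde F_j(o)\rangle=0$. This gives $\chi=0$ and $M^T=-M$. Since $\tilde F(o_0)=0$, also $M=0$. Hence $F\in\mathcal L$.

It remains to verify (3). On one corridor, a member of $\mathcal L$ is the gradient of
$$\sum_jd_j|v_j|^2+\sum_jt_j\operatorname{Im}(v_j\bar v_{j-1}).$$
Stationarity at a state with increments $\theta_j$ says that $t_j\cos\theta_j$ is a constant $J$, and that
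$$2d_j=-t_j\sin\theta_j-t_{j+1}\sin\theta_{j+1}.$$
Positive semidefiniteness on the first two interior buses then gives
$$J^2/4\le t_2^2/4\le d_1d_2\le J^2\tan^2\delta.$$
So $J=0$, and all the coefficients vanish. $\square$

*Proof of Theorem 1(b).* Take $\ell_0$ large enough for Lemmas 5 and 6 with any number of corridors up to $g$, large enough for twists to exist, and at least $2f+2$.

Extend the state of a cycle along each corridor leaving it by giving the phase $\alpha_{f-j}$ to the bus at distance $j\le f$. These neighborhoods are disjoint for disjoint cycles. Discard the one that contains the slack bus, if there is one. There are at most $gL^g$ possible lists of corridor lengths, so at least $(B-1)/(gL^g)$ of the remaining cycles have the same list. Give these cycles independent states of law $\mu$, and give every other bus phase zero. This defines a distribution on principal states $\mathbf v(x)$, with $\mathbf v$ affine in $x$.

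Let $\mathcal Q$ be spanned by the polynomials $\mathbf v(x)^T\mathbf M_s\mathbf v(x)$. The interior buses of a cycle have no neighbors outside it, so $\mathcal Q$ satisfies the hypothesis of Theorem 2.

Suppose that $\mathbf N$ recovers $\mathbf v=\mathbf v(x)$. The measurement Jacobian is invertible. For small $t>0$, the inverse function theorem therefore gives a feasible matrix of the form $\tilde{\mathbf v}\tilde{\mathbf v}^T+t\mathbf I$. By Slater's condition, there is a dual certificate
$$\mathbf Z=\mathbf N+\sum_s u_s\mathbf M_s\succeq0,\qquad\mathbf Z\mathbf v=0.$$
The corresponding Lagrangian is convex and is stationary at $x$.

If its Hessian vanished on a copy of $V$, then $\mathbf Z$ would annihilate that copy. Let $\mathbf v'$ be a twist of the corresponding cycle. The matrix $\mathbf X'=\mathbb E\,\mathbf v'\mathbf v'^T$ is feasible and differs from $\mathbf v\mathbf v^T$. It would satisfy $\langle\mathbf Z,\mathbf X'\rangle=0$, contradicting uniqueness.

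Thus $x\in S$ for $\Phi(x)=\mathbf v(x)^T\mathbf N\mathbf v(x)$. Theorem 2 completes the proof, with $c$ minimized over the finitely many lists of lengths. $\square$

### The upper bounds

We use objectives with one free parameter per independent cycle. This parallels the placement of phase shifters outside a spanning tree by Farivar and Low (2013), but here the network is not modified.

*Proof of Theorem 1(a).* Orient the lines, and write $\theta_e=\theta_i-\theta_j$ for $e=(i,j)$. For $\mathbf c\in\mathbb R^E$, consider the objective
$$-\sum_eb_e\big(\operatorname{Re}(v_i\bar v_j)+c_e\operatorname{Im}(v_i\bar v_j)\big).$$
Write $\equiv$ for equality modulo gradients $(\lambda_i-\lambda_j)_e$. Suppose that $\mathbf c\equiv\tan\theta+\mathbf s$. Substitute $v_i=e^{\mathrm i\theta_i}\phi_i$. By adding measurements, we can turn the objective into $\frac12\sum_eb_e\sec\theta_e|\phi_i-\phi_j|^2+W_{\mathbf s}(\phi)$, where

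$$
W_{\mathbf s}(\phi)=\sum_eb_es_e\Big(\tfrac12\sin\theta_e\,|\phi_i-\phi_j|^2-\cos\theta_e\operatorname{Im}(\phi_i\bar\phi_j)\Big).
$$

Let $\|\mathbf s\|_\theta$ be the least $\kappa\in[0,\infty]$ such that $|W_{\mathbf s}(\phi)|\le\kappa\sum_eb_e|\phi_i-\phi_j|^2$ for all $\phi$. If $\|\mathbf s\|_\theta<1/2$, the resulting form is positive semidefinite and vanishes only at constant $\phi$. Since the slack voltage is real, the state is then recovered. For a tree we can take $\mathbf s=0$, so assume $r\ge1$.

On a closed walk of length $\ell$, subtracting $\phi_1$ from all the values shows that

$$
\Big|\sum_j\operatorname{Im}(\phi_j\bar\phi_{j+1})\Big|\le\Big(\sum_j|\phi_{j+1}-\phi_j|\Big)^2\le\ell\sum_j|\phi_{j+1}-\phi_j|^2. \tag{10}
$$

Choose a spanning tree of maximum total susceptance, and put $\eta=1/(4nr^2)$. We claim that every vector supported off the tree, with entries of size at most $\eta$, is equivalent to some $\mathbf s$ with $\|\mathbf s\|_\theta\le3/8$.

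Choose the representative for which $J_e=b_es_e\cos\theta_e$ is a circulation. For the indicator of a single line, the correcting potential has a drop of size at most one across that line, and it is harmonic away from the two ends. By the maximum principle, this representative has entries of size at most one. In general, therefore, $|s_e|\le r\eta$.

Expand $J$ in fundamental cycles. The cycle of a line $e$ outside the tree has coefficient $J_e$, and all its lines have susceptance at least $b_e$. By (10),
$$\|\mathbf s\|_\theta\le r\eta/2+nr^2\eta\le3/8.$$
This proves the claim.

The vector $\tan\theta$ is equivalent to one supported off the tree with entries of size at most $n\tan\delta$. Rounding these entries to multiples of $2\eta$ gives an objective that recovers the state. There are at most $(2+4n^2r^2\tan\delta)^r$ rounded vectors.

Now let $G$ be planar with unit susceptances. Let the columns of $\partial$ be the boundaries of the bounded faces, with lengths $\ell_1,\dots,\ell_r$. Put $\kappa=1/(16(2+\tan\delta))$ and $\Omega=\operatorname{diag}(\sec\theta_e)$. Consider the vectors

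$$
\mathbf c=\tan\theta+\Omega\,\partial\psi+\nabla\lambda,\qquad|\psi_j|\le\kappa/\ell_j,\quad|\lambda_i|\le\tfrac12, \tag{11}
$$

with $\lambda$ zero at the slack bus. By (10), $\|\Omega\,\partial\psi\|_\theta\le\kappa(2+\tan\delta)=1/16$. This bound holds at every principal state, with its own $\Omega$. Changing $\theta$ by $t$ in the maximum norm changes (11) by at most $At$, and changes its representative off the tree by at most $Ant$. Since $1/16+3/8<1/2$, each objective in (11) recovers all principal states within distance $c\eta/n$ of $\theta$.

The square integer matrix $[\partial,\nabla]$ is invertible, and $\partial^T\nabla=0$. The product $[\partial,\nabla]^T[\Omega\partial,\nabla]$ is thus block triangular. Since $\Omega\succeq I$, this gives
$$|\det[\Omega\partial,\nabla]|\ge|\det[\partial,\nabla]|\ge1.$$
As $\sum_j\ell_j\le6n$, the set (11) has volume at least $\prod_j(2\kappa/\ell_j)\ge e^{-An}$. It lies in a fixed cube whose side depends only on $\delta$.

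The principal phases have a net of mesh $c\eta/n$ with $n^{O(n)}$ points. By a union bound, $e^{Cn}$ uniformly random points of the cube hit the set (11) of every net point with positive probability. These objectives recover all principal states. $\square$

## Conclusion

For lossless power flow with prescribed voltage magnitudes, $n^{O(r)}$ fixed semidefinite relaxations recover every principal state. On the planar networks of Corollary 1, $e^{\Theta(r)}$ relaxations are necessary and sufficient. Sparsity, bounded treewidth and small line angles therefore do not guarantee a short list, however the objectives are designed. Theorem 2 reduces lower bounds of this kind to a property of a single component, and it is available for other structured feasibility problems. The following questions remain open:

- The constants $\ell_0$ and $c$ in Theorem 1(b) come from compactness arguments. How do they depend on $\delta$?
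- Does the lower bound hold on networks without long corridors, such as the square grid?
- What changes when lines have losses, or when load buses prescribe reactive power in place of voltage magnitude?
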